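# Smoothed quantile regressions: a short proof of the uniform Bahadur-Kiefer representation

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernandes, Guerre and Horta (2021) show that the convolution-smoothed quantile regression estimator is unique, is continuous and admits two Bahadur-Kiefer representations, uniformly in the quantile level and the bandwidth. We give a short, self-contained proof of this theorem, with the same assumptions and rates. In particular, the kernel may take negative values, the response need not have any moments, and the largest bandwidth may vanish arbitrarily slowly. The original argument applies a bracketing concentration inequality to four classes of functions. Ours integrates one pointwise exponential moment over the coefficient and the bandwidth, and then applies Jensen's inequality. It needs no covering argument and no preliminary consistency result.

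**JEL classification numbers** C14, C21

**Keywords** Bahadur-Kiefer representation, convolution smoothing, higher-order kernel, local averaging, uniformity in bandwidth.

## 1 Introduction

The quantile regression (QR) estimator of Koenker and Bassett (1978) minimizes a convex, piecewise linear function. Convolving that function with a kernel supplies the Hessian it lacks. Fernandes, Guerre and Horta (2021, henceforth FGH) show that the resulting estimator, once normalized, is linear up to an error of order $\sqrt{\ln n/(nh)}$, where $h$ is the bandwidth. The error falls to $n^{-1/2}$ if the sample Hessian replaces the population one. This result, their Theorem 2, holds for all quantile levels and bandwidths in a range at once, and so it covers bandwidths chosen from the data.

The uniformity makes the proof long. The gradient has to be of order $n^{-1/2}$ over the whole range, so the logarithmic loss of a simple union bound is not acceptable. Moreover, higher-order kernels make the objective function nonconvex, so distant minimizers have to be excluded. FGH rely on the bracketing inequality of Massart (2007, Corollary 6.9). They apply it first to the unsmoothed objective function, to obtain consistency, and then to each of the first three derivatives of the smoothed one.

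This paper derives the theorem from calculus and Jensen's inequality. We simplify the argument in three ways. First, we bound integrals over the parameter set before bounding suprema. The expectation of an integral involves one parameter value at a time, and a single integral of this kind controls all local averages of a normalized kernel sum. Second, we treat the bandwidth as one more coordinate. Every partial derivative of the normalized gradient, including the one in $h$, is a normalized kernel sum times $h^{-1/2}$. Because $h^{-1/2}$ is integrable at zero, integrating down from bandwidths of order one bounds the gradient with no logarithmic loss. Third, we drop the separate consistency proof. A deterministic lemma locates the global minimizer from the gradient and Hessian bounds, which the expansion requires in any case.

Several ingredients come from earlier work. From FGH we keep the comparison with the unsmoothed objective function, the bias calculation, and the final Taylor expansion based on three derivatives. The convexity step is a variant of Lemma 2 in Hjort and Pollard (1993). Controlling a random function through the integral of an exponential is the idea of Garsia, Rodemich and Rumsey (1970), and may be viewed as a continuous counterpart of chaining. Averaging the fundamental theorem of calculus over rays is the usual way to prove Morrey's inequality (Evans, 2010, Section 5.6). Our contribution is to combine these two devices in the space of coefficients and bandwidths, where they take only a few lines. We prove everything that we use.

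We know of no proof of the full theorem other than that of FGH. Horowitz (1998) and Kaplan and Sun (2017) study smoothed estimators at a fixed quantile level with a deterministic bandwidth. The closest later result is the nonasymptotic representation of He, Pan, Tan and Zhou (2023), who allow the number of covariates to grow. It concerns a nonnegative kernel, and hence a convex objective function, at a given quantile level and bandwidth.

There is also a literature on bandwidth uniformity for kernel sums. Einmahl and Mason (2005) obtain sharp rates from Talagrand's inequality under an entropy condition. Portier (2026) avoids entropy integrals by means of symmetrization and shatter coefficients. His kernel bounds assume finitely many monotone pieces, which FGH do not, and they carry a logarithmic factor that we cannot afford for the gradient.

Section 2 defines the estimator. Section 3 states the assumptions and results and compares the two proofs, and Section 4 concludes. Appendix A deduces the results from three lemmas, which Appendix B proves.

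## 2 Smoothed QR estimation

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$. Given $X=x$, the response has cdf $F(\cdot\,|\,x)$, density $f(\cdot\,|\,x)$ and $\tau$-quantile $x'\beta(\tau)$, so that $F(x'\beta(\tau)\,|\,x)=\tau$.

Let $\rho_\tau(u)=u[\tau-\mathbb I(u<0)]$. For a kernel $k$ with unit integral and $h\ge0$, put

$$
\widehat R_h(b;\tau)=\frac1n\sum_{i=1}^n\int\rho_\tau(Y_i-X_i'b+hz)\,k(z)\,dz,\qquad
R_h(b;\tau)=\mathbb E\big[\widehat R_h(b;\tau)-\widehat R_0(0;\tau)\big].
$$

The subtracted term does not involve $b$. It makes $R_h$ finite whatever the tails of $Y$. The smoothed QR estimator $\widehat\beta_h(\tau)$ and its target $\beta_h(\tau)$ minimize $\widehat R_h(\cdot;\tau)$ and $R_h(\cdot;\tau)$ over all of $\mathbb R^d$.

The unsmoothed functions $\widehat R_0$ and $R_0$ are convex in $b$. Since $\rho_\tau$ is 1-Lipschitz,

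$$
\max\Big\{\big|\widehat R_h(b;\tau)-\widehat R_0(b;\tau)\big|,\ \big|R_h(b;\tau)-R_0(b;\tau)\big|\Big\}\le h\int|zk(z)|\,dz\quad\text{for all }b,\tau. \tag{1}
$$

For $h>0$, write $K(z)=\int_{-\infty}^zk(t)\,dt$ and $z_i=z_i(b,h)=(X_i'b-Y_i)/h$. The gradient and Hessian in $b$ are

$$
\widehat R^{(1)}_h(b;\tau)=\frac1n\sum_{i=1}^nX_i\,[K(z_i)-\tau],\qquad
\widehat R^{(2)}_h(b;\tau)=\frac1{nh}\sum_{i=1}^nX_iX_i'\,k(z_i). \tag{2}
$$

The third derivative $\widehat R^{(3)}_h$ has entries $(nh^2)^{-1}\sum_iX_{ij}X_{il}X_{ip}\,k^{(1)}(z_i)$. Under the assumptions below, these derivatives are bounded for each fixed $h$, so $R_h^{(j)}=\mathbb E\,\widehat R_h^{(j)}$ for $j=1,2,3$.

The representations involve

$$
\widehat S_h(\tau)=\widehat R_h^{(1)}\big(\beta_h(\tau);\tau\big),\qquad
D_h(\tau)=R_h^{(2)}\big(\beta_h(\tau);\tau\big),\qquad
\widehat D_h(\tau)=\widehat R_h^{(2)}\big(\widehat\beta_h(\tau);\tau\big).
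$$

We also set $H(b)=\mathbb E[XX'f(X'b\,|\,X)]$ and $D(\tau)=H(\beta(\tau))$.

## 3 Asymptotic theory

Fix $0<\underline\tau\le\bar\tau<1$, and let $\mathcal T_n=[\underline\tau,\bar\tau]\times[\underline h_n,\bar h_n]$ and $\varrho_n(h)=\sqrt{\ln n/(nh)}$. The norm of a vector or array is the Euclidean norm of its entries. A term is *uniformly* $O_p(a_n(h))$ if the supremum of the ratio of its norm to $a_n(h)$ is $O_p(1)$. Derivatives $f^{(j)}(y\,|\,x)$ are taken in $y$.

### 3.1 Assumptions

We work under the conditions of FGH.

**Assumption X** The covariates are positive and have compact support, and $\mathbb E[XX']$ is nonsingular.

**Assumption Q**

- **Q1** $\beta(\cdot)$ has a continuous derivative on $(0,1)$, and $f$ is continuous and positive on $\mathbb R\times\operatorname{supp}(X)$.
- **Q2** For some integer $s\ge1$, the functions $f,f^{(1)},\dots,f^{(s)}$ are bounded in $(y,x)$ and vanish as $|y|\to\infty$. Further, $\omega(\epsilon):=\sup_{x,y,|t|\le\epsilon}|f^{(s)}(y+t\,|\,x)-f^{(s)}(y\,|\,x)|$ tends to zero with $\epsilon$.

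**Assumption K**

- **K1** $k$ is even and integrable, has two bounded derivatives, and satisfies $\int k=1$ and $0<\int_0^\infty K(1-K)<\infty$. Its moments of orders $1,\dots,s$ vanish. Its moment of order $s+1$ converges absolutely and is nonzero.
- **K2** $\bar h_n\to0$ and $n\underline h_n^3/\ln n\to\infty$.

The proof of Theorem 2 uses only part of these conditions. It does not need the sign of the covariates, the vanishing moments of $k$, or the condition on $K(1-K)$. From Q2 it needs only that $f$ and $f^{(1)}$ are bounded.

### 3.2 Bias and Bahadur-Kiefer representation

Both theorems below are due to FGH, and we keep their numbering. The first identifies the centering. We include the bias expansion for completeness, although the proof of the second theorem does not use it.

**Theorem 1** *Suppose that Assumptions X, Q and K hold. For large $n$, the minimizer $\beta_h(\tau)$ exists and is unique for all $(\tau,h)\in\mathcal T_n$. Uniformly on $\mathcal T_n$,*

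$$
\beta_h(\tau)=\beta(\tau)-h^{s+1}B(\tau)+o(h^{s+1}),\qquad
B(\tau)=\frac{\int z^{s+1}k(z)\,dz}{(s+1)!}\,D^{-1}(\tau)\,\mathbb E\big[Xf^{(s)}(X'\beta(\tau)\,|\,X)\big].
$$

The main result concerns the stochastic error.

**Theorem 2** *Suppose that Assumptions X, Q and K hold. With probability tending to one, $\widehat\beta_h(\tau)$ exists and is unique for all $(\tau,h)\in\mathcal T_n$, and it is a continuous function on $\mathcal T_n$. Uniformly on $\mathcal T_n$,*

$$
\sqrt n\,\big(\widehat\beta_h(\tau)-\beta_h(\tau)\big)=-\sqrt n\,D_h^{-1}(\tau)\,\widehat S_h(\tau)+O_p\big(\varrho_n(h)\big), \tag{3}
$$

$$
\sqrt n\,\big(\widehat\beta_h(\tau)-\beta_h(\tau)\big)=-\sqrt n\,\widehat D_h^{-1}(\tau)\,\widehat S_h(\tau)+O_p\big(n^{-1/2}\big). \tag{4}
$$

As FGH observe, uniformity allows one to substitute any random bandwidth $\widehat h(\tau)$ whose path lies in $[\underline h_n,\bar h_n]$ with probability tending to one.

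The cubic condition in K2 enters our proof only in its last line. If it is relaxed to $n\underline h_n/\ln n\to\infty$, then existence, uniqueness, continuity and (3) remain valid, and (4) holds with remainder $O_p\big(n^{-1/2}[1+\varrho_n(h)/h]\big)$.

### 3.3 Comparison with the original proof

The table lists the tools used at each step.

| Step | FGH | This paper |
|---|---|---|
| Probabilistic input | Massart's bracketing inequality, cited | One exponential moment and Jensen's inequality (Lemma 2) |
| Consistency | Bracketing of check-function differences, then convexity | Convexity and the derivative bounds (Lemma 1) |
| Gradient | Bracketing of smoothed indicators | Lemma 2, integrated along rays |
| Second and third derivatives | Bracketing of two classes that vary with $n$ | Lemma 2 on a small cube |
| Continuity | Implicit function theorem | Lemma 1 |

One could instead deduce the gradient bound from the uniform central limit theorem for weighted indicators of half-spaces. That would move the difficulty into a citation, and the two higher derivatives would still need their own argument. Lemma 2 serves all three.

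## 4 Concluding remarks

Smoothing makes the score differentiable in the bandwidth as well as in the coefficient. Using both derivatives reduces the uniform Bahadur-Kiefer representation to an exponential moment at a single parameter value.

Our constants depend on the dimension $d$, so the argument does not replace the analysis of He, Pan, Tan and Zhou (2023) when $d$ grows. We have also not rederived the explicit tail bounds in Proposition 3 of FGH, which are a step in their proof and are not part of the theorem.

## A Proofs of main results

Fix a closed ball $\mathcal B\subset\mathbb R^d$ that contains the closed unit ball around $\beta(\tau)$ for every $\tau\in[\underline\tau,\bar\tau]$. The constant $C$ may change between occurrences, but never depends on $n$, $b$, $\tau$, $h$ or the parameters $\lambda$ and $r$ below. We take $n$ large, so that in particular $1\le\ln n\le n\underline h_n$ and $\bar h_n\le1$.

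### A.1 Smoothing bias

The following deterministic lemma applies to both the population and the sample objective function.

**Lemma 1** *Let $L:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, let $L_0$ be convex, and let $\mathcal B$ contain the closed unit ball around a point $a$. Suppose that, for some $c>0$,*

$$
L^{(2)}\succeq cI_d\ \text{ on }\mathcal B,\qquad \|L^{(1)}(a)\|\le c/4,\qquad \sup_{\mathbb R^d}|L-L_0|\le c/20.
$$

*Then $L$ has exactly one global minimizer $b^*$. It lies in $\mathcal B$, and*

$$
c\,\|b-b^*\|\le\|L^{(1)}(b)\|\quad\text{for all }b\in\mathcal B. \tag{5}
$$

**Proof of Theorem 1** *Existence and uniqueness.* By (2) and Fubini's theorem,

$$
R_h^{(1)}(b;\tau)=\mathbb E\Big[X\int\big\{F(X'b-hz\,|\,X)-\tau\big\}\,k(z)\,dz\Big]. \tag{6}
$$

Since $X$, $f$ and $f^{(1)}$ are bounded, we may differentiate (6) twice under the integral. Using $\int k=1$ and $\int|zk(z)|\,dz<\infty$, we obtain

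$$
\|R_h^{(1)}(\beta(\tau);\tau)\|\le Ch,\qquad \|R_h^{(2)}(b;\tau)-H(b)\|\le Ch,\qquad \|R_h^{(3)}(b;\tau)\|\le C. \tag{7}
$$

The function $f(x'b\,|\,x)$ has a positive minimum on the compact set $\operatorname{supp}(X)\times\mathcal B$. As $\mathbb E[XX']$ is nonsingular, we can fix $c>0$ such that $H\succeq3cI_d$ on $\mathcal B$. Hence, for large $n$,

$$
R_h^{(2)}(b;\tau)\succeq2cI_d\quad\text{for all }b\in\mathcal B\text{ and }(\tau,h)\in\mathcal T_n. \tag{8}
$$

By (1), (7) and (8), Lemma 1 applies for large $n$ to $L=R_h(\cdot;\tau)$, $L_0=R_0(\cdot;\tau)$ and $a=\beta(\tau)$. Thus $\beta_h(\tau)$ exists, is unique and belongs to $\mathcal B$.

*Expansion.* In (6), put $b=\beta(\tau)$, use the evenness of $k$ to replace $z$ with $-z$, and expand $F$ to order $s+1$. The Taylor remainder is at most $|hz|^{s+1}\omega(h|z|)$, and $\omega$ is bounded. By K1 and dominated convergence,

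$$
R_h^{(1)}(\beta(\tau);\tau)=h^{s+1}D(\tau)B(\tau)+o(h^{s+1})
$$

uniformly. Then (5) gives $\beta_h(\tau)-\beta(\tau)=O(h^{s+1})$, and (7) gives

$$
0=R_h^{(1)}(\beta_h(\tau);\tau)=R_h^{(1)}(\beta(\tau);\tau)+[D(\tau)+O(h)]\,[\beta_h(\tau)-\beta(\tau)].
$$

The expansion follows because $D(\tau)\succeq3cI_d$. $\blacksquare$

### A.2 Bahadur-Kiefer representation

We regard $\theta=(b,h)$ as a point of $\mathbb R^m$, with $m=d+1$. Put

$$
\Theta_n=\mathcal B\times[\underline h_n,1],\qquad V=[1,2]^m,\qquad \Theta_n^+=\Theta_n+[0,2]^m.
$$

The cube $V$ has unit volume. The set $\Theta_n^+$ has volume at most $C$, and it contains $\theta+rV$ whenever $\theta\in\Theta_n$ and $0<r\le1$. For a bounded measurable weight $w$ on $\operatorname{supp}(X)$ and a bounded continuous function $g$, define

$$
Z_{w,g}(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{w(X_i)\,g(z_i(\theta))-\mathbb E\big[w(X_i)\,g(z_i(\theta))\big]\Big\},\qquad W_{w,g}(\theta)=\frac{Z_{w,g}(\theta)}{\sqrt h}.
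$$

The next lemma bounds all local averages of $W_{w,g}$ in terms of one random variable.

**Lemma 2** *Suppose that $f$ is bounded and $\int g^2<\infty$, and fix $\lambda$ with $1\le\lambda\le\sqrt{n\underline h_n}$. There is a random variable $M\ge0$ with $\mathbb EM\le C$ such that, for all $\theta\in\Theta_n$ and $r\in(0,1]$ simultaneously,*

$$
\int_V|W_{w,g}(\theta+rv)|\,dv\le\lambda M+\frac m\lambda\ln\frac1r.
$$

The choices $\lambda=1$ and $\lambda=\sqrt{\ln n}$ give the two parts of the following result.

**Lemma 3** *Under Assumptions X, Q and K, uniformly over $b\in\mathcal B$ and $(\tau,h)\in\mathcal T_n$,*

*(i)* $\ \widehat R_h^{(1)}(b;\tau)-R_h^{(1)}(b;\tau)=O_p(n^{-1/2})$;

*(ii)* $\ \widehat R_h^{(j)}(b;\tau)-R_h^{(j)}(b;\tau)=O_p\big(h^{2-j}\varrho_n(h)\big)$ *for $j=2,3$.*

**Proof of Theorem 2** Note that $\bar h_n\to0$ and $\varrho_n(\underline h_n)\to0$. By Lemma 3, (1), (7) and (8), there is an event of probability tending to one on which

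$$
L=\widehat R_h(\cdot;\tau),\qquad L_0=\widehat R_0(\cdot;\tau),\qquad a=\beta(\tau)
$$

satisfy the conditions of Lemma 1, with the constant $c$ of (8), for every $(\tau,h)\in\mathcal T_n$. We work on this event. Then $\widehat\beta_h(\tau)$ exists, is unique and belongs to $\mathcal B$.

If $(\tau_1,h_1)\to(\tau,h)$ in $\mathcal T_n$, then (5) and (2) give

$$
c\,\big\|\widehat\beta_h(\tau)-\widehat\beta_{h_1}(\tau_1)\big\|\le\big\|\widehat R^{(1)}_{h_1}(\widehat\beta_h(\tau);\tau_1)\big\|\longrightarrow\big\|\widehat R^{(1)}_h(\widehat\beta_h(\tau);\tau)\big\|=0.
$$

This proves continuity.

From now on we omit $\tau$, and all orders are uniform on $\mathcal T_n$. Let $\delta=\widehat\beta_h-\beta_h$. Since $R_h^{(1)}(\beta_h)=0$, inequality (5) and Lemma 3(i) yield

$$
c\,\|\delta\|\le\|\widehat S_h\|=O_p(n^{-1/2}).
$$

The first-order condition for $\widehat\beta_h$ reads $\widehat S_h+A\delta=0$, where $A=\int_0^1\widehat R_h^{(2)}(\beta_h+u\delta)\,du$. Let $G$ be either $D_h$ or $\widehat D_h$. In both cases $G\succeq cI_d$, so

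$$
\sqrt n\,\big\|\delta+G^{-1}\widehat S_h\big\|=\sqrt n\,\big\|G^{-1}(G-A)\delta\big\|\le O_p(1)\,\|G-A\|.
$$

The segment from $\beta_h$ to $\widehat\beta_h$ lies in $\mathcal B$. By Lemma 3(ii), the last bound in (7), and $n^{-1/2}\le\varrho_n(h)$,

$$
\|D_h-A\|\le\sup_{\mathcal B}\big\|\widehat R_h^{(2)}-R_h^{(2)}\big\|+C\|\delta\|=O_p\big(\varrho_n(h)\big),
$$

$$
\|\widehat D_h-A\|\le\|\delta\|\,\sup_{\mathcal B}\big\|\widehat R_h^{(3)}\big\|=O_p\big(n^{-1/2}[1+\varrho_n(h)/h]\big).
$$

The first bound proves (3). The second proves (4), because $\varrho_n(h)/h\le\sqrt{\ln n/(n\underline h_n^3)}\to0$ by K2. $\blacksquare$

## B Technical proofs

**Proof of Lemma 1** For a unit vector $u$, Taylor's formula gives $L(a+u)-L(a)\ge-c/4+c/2=c/4$. For $t\ge1$, the convexity of $L_0$ then gives

$$
L(a+tu)-L(a)\ge t\,[L_0(a+u)-L_0(a)]-\frac c{10}\ge t\Big(\frac c4-\frac c{10}\Big)-\frac c{10}>0.
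$$

Hence $L$ attains its global minimum, and every global minimizer is a stationary point in the open unit ball around $a$. If $b^*$ is one of them and $b\in\mathcal B$, then

$$
c\,\|b-b^*\|^2\le(b-b^*)'\big[L^{(1)}(b)-L^{(1)}(b^*)\big]\le\|b-b^*\|\,\|L^{(1)}(b)\|.
$$

This proves (5), which in turn excludes any other stationary point in $\mathcal B$. $\blacksquare$

**Proof of Lemma 2** Write $W=W_{w,g}$. Fix $\theta=(b,h)\in\Theta_n^+$, and let $\xi$ be one of the centered terms in braces in $Z_{w,g}(\theta)$. Then $|\xi|\le C$ and

$$
\mathbb E\xi^2\le C\,\mathbb E\int g^2\Big(\frac{X'b-y}h\Big)f(y\,|\,X)\,dy\le Ch.
$$

For $|t|\le1$ we have $e^{t\xi}\le1+t\xi+Ct^2\xi^2$, and so $\mathbb Ee^{t\xi}\le e^{Ct^2h}$. Since $h\ge\underline h_n$, we may take $t=\pm\lambda/\sqrt{nh}$. Independence then yields $\mathbb Ee^{\lambda|W(\theta)|}\le2e^{C\lambda^2}$.

Now put

$$
J=1+\int_{\Theta_n^+}e^{\lambda|W(\theta)|}\,d\theta,\qquad M=\lambda^{-2}\ln J.
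$$

Fubini's theorem gives $\mathbb EJ\le Ce^{C\lambda^2}$, whence $\mathbb EM\le\lambda^{-2}\ln\mathbb EJ\le C$. For any $\theta\in\Theta_n$ and $r\in(0,1]$, Jensen's inequality and a change of variables give

$$
\exp\Big(\lambda\int_V|W(\theta+rv)|\,dv\Big)\le\int_Ve^{\lambda|W(\theta+rv)|}\,dv\le r^{-m}J.
$$

Taking logarithms completes the proof. $\blacksquare$

**Proof of Lemma 3** We first check that Lemma 2 applies to $k$, to $k^{(1)}$ and to $\tilde k(z)=zk(z)$. The function $k^2$ has an integrable derivative, so it has a limit at infinity. This limit is zero because $k$ is integrable. For $z\ge0$, therefore,

$$
(1+z)^2k^2(z)\le2\int_z^\infty(1+t)^2\,|k(t)k^{(1)}(t)|\,dt\le C,
$$

where we used $s+1\ge2$. Taylor's formula with step $t=(1+z)^{-1/2}$ gives $|k^{(1)}(z)|\le|k(z+t)-k(z)|/t+Ct\le Ct$. By symmetry,

$$
|k(z)|\le C(1+|z|)^{-1},\qquad |k^{(1)}(z)|\le C(1+|z|)^{-1/2}\qquad\text{for all }z. \tag{9}
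$$

Thus $k$, $k^{(1)}$ and $\tilde k$ are bounded and continuous. The functions $k$ and $\tilde k$ are also integrable, hence square integrable. So is $k^{(1)}$, since integration by parts gives $\int[k^{(1)}]^2=-\int kk^{(2)}<\infty$.

**(i)** The $j$th entry of $\sqrt n\,(\widehat R_h^{(1)}-R_h^{(1)})$ is

$$
Z(\theta)-\frac\tau{\sqrt n}\sum_{i=1}^n(X_{ij}-\mathbb EX_{ij}),\qquad\text{where }Z=Z_{x_j,K}.
$$

The second term is uniformly $O_p(1)$ by Chebyshev's inequality. Because $k$ and $\tilde k$ are bounded and continuous, $Z$ is continuously differentiable for $h>0$, with

$$
\frac{\partial Z}{\partial b_l}=h^{-1/2}\,W_{x_jx_l,\,k},\qquad \frac{\partial Z}{\partial h}=-h^{-1/2}\,W_{x_j,\,\tilde k}.
$$

Call the $m$ normalized sums on the right $W_1,\dots,W_m$.

Let $\theta\in\Theta_n$ and $v\in V$. The coordinates of $v$ are at most 2, and the bandwidth coordinate of $\theta+rv$ is at least $r$. Integrating along the segment from $\theta$ to $\theta+v$ gives

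$$
|Z(\theta)|\le|Z(\theta+v)|+2\sum_{l=1}^m\int_0^1|W_l(\theta+rv)|\,\frac{dr}{\sqrt r}.
$$

Average over $v\in V$ and apply Lemma 2 with $\lambda=1$ to each $W_l$, writing $M_l$ for the resulting random variable:

$$
\sup_{\Theta_n}|Z|\le\int_{\Theta_n^+}|Z(\theta)|\,d\theta+2\sum_{l=1}^m\int_0^1\Big(M_l+m\ln\frac1r\Big)\frac{dr}{\sqrt r}.
$$

Here $\mathbb EZ^2(\theta)\le C$ because $X$ and $K$ are bounded. Also $\mathbb EM_l\le C$ and $\int_0^1r^{-1/2}\ln(1/r)\,dr=4$. The right-hand side therefore has bounded expectation, and (i) follows.

**(ii)** Each entry of $\widehat R_h^{(j)}-R_h^{(j)}$ equals $h^{2-j}(nh)^{-1/2}\,W_{w,g}(\theta)$, where $w$ is a product of $j$ coordinates of $x$ and $g=k^{(j-2)}$. Dropping the subscripts, we must show that $\sup_{\Theta_n}|W|=O_p(\sqrt{\ln n})$.

Take $r=n^{-5}$, $\theta=(b,h)\in\Theta_n$ and $v\in V$, and recall that $h\ge1/n$. For every value of the data,

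$$
\big|g(z_i(\theta+rv))-g(z_i(\theta))\big|\le C/n. \tag{10}
$$

Indeed, if $|Y_i|\le n^2$, the two arguments of the Lipschitz function $g$ differ by at most $Cn^2r/h^2\le C/n$. If $|Y_i|>n^2$, both arguments exceed $(n^2-C)/3$ in absolute value, and (9) bounds each term by $C/n$.

By (10), $|Z(\theta+rv)-Z(\theta)|\le C/\sqrt n\le C\sqrt h$. The bandwidth coordinate of $\theta+rv$ is at most $3h$, so

$$
|W(\theta)|\le\sqrt3\,|W(\theta+rv)|+C.
$$

Averaging over $v\in V$ and applying Lemma 2 with $\lambda=\sqrt{\ln n}$ yields

$$
\sup_{\Theta_n}|W|\le\sqrt3\,(M+5m)\sqrt{\ln n}+C=O_p\big(\sqrt{\ln n}\big).\qquad\blacksquare
$$
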